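\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\te}{\hat{\theta}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{\emph{#1}}.}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}.}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Distributed Estimation of Weakly Identifiable Dynamic Parameters: Minimax Regret of First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of agents tracks an arbitrarily moving parameter from partial linear observations. For noiseless observations, Shahrampour, Rakhlin and Jadbabaie bounded the dynamic regret over $T$ rounds by a multiple of $C_T/T$, where $C_T$ sums the squared displacements of the target. Their multiple grows at least quadratically with the condition number $\kappa$ of the network's Gram matrix. We determine the best possible multiple when the dimension is unrestricted and each agent uses its fixed local matrix only through $q$ matrix--vector products per round. Let the Gram matrix have norm at most one, and put $\Lambda=\ln\min\{T,\sqrt\kappa\}$. On every connected graph of diameter $1\le D\le T$, the multiple has order $(D+\Lambda/q)^2$ for deterministic algorithms. It has order $D(D+\Lambda/q)$ for randomized algorithms facing a target fixed in advance. Thus the cost of weak identifiability can be reduced exponentially but cannot be removed, and randomization provably helps. The lower bounds allow nonlinear algorithms and unlimited messages. The upper bounds extend to noisy observations and need no identifiability. For one deterministic agent that sees only the noiseless gradient at its current estimate, the multiple is $(1+o(1))\Lambda^2/(4\pi^2)$.
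\end{abstract}

\section{Introduction}
In distributed estimation, no agent sees enough of a parameter to recover it alone. The usual hypothesis is that the network as a whole can identify it, and the usual algorithms combine a consensus step with a local innovation \cite{kar}. Identifiability is a matter of degree, however. When many low-dimensional sensors cover a high-dimensional parameter, some directions are observed far more weakly than others.

Online optimization suggests a criterion that ought to tolerate such directions. \emph{Dynamic regret} \cite{zinkevich} charges an estimate for its excess loss, and an error in a weakly observed direction causes little loss. Shahrampour, Rakhlin and Jadbabaie \cite{srj} applied this criterion to a target with no prescribed dynamics. For noiseless signals they proved that consensus+innovation has regret $O(C_T/T)$, where the \emph{path-length} $C_T$ is the sum of squared displacements. Their proof passes through the mean-square error, so the hidden constant is at least quadratic in the condition number $\kappa$. The bound is void if identifiability fails.

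This paper determines how far that constant can be improved. We keep the way in which the update of \cite{srj} uses the observation matrices, namely through matrix--vector products, and allow each agent $q$ products per round. Memory, messages and all other computation are unrestricted. For noiseless signals in unrestricted dimension, the optimal coefficient of $C_T/T$ on a connected graph of diameter $1\le D\le T$ has order
\begin{align*}
\Big(D+\frac{\Lambda}{q}\Big)^2\ \ \text{(deterministic)},\qquad
D\Big(D+\frac{\Lambda}{q}\Big)\ \ \text{(randomized)},\qquad
\Lambda=\ln\min\{T,\sqrt\kappa\}.
\end{align*}
Here the Gram matrix has norm at most one, and the target does not depend on the random choices of the algorithm. On a fixed graph with $q=1$ and $T\ge\sqrt\kappa$, the dependence on conditioning therefore drops from $\kappa^2$ to $\ln^2\kappa$, and no deterministic algorithm does better. Drawing the step size at random, once, lowers it to $\ln\kappa$, and no randomized algorithm does better. For a single deterministic agent with gradient feedback we also find the exact leading constant.

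The logarithm counts time scales. The target can move at about $\Lambda$ scales simultaneously, and all of them compete for the same products. Counting products scale by scale does not prove this, because one product can be applied to a mixture of vectors from every scale. Our lower bounds rest on a trace identity that is unaffected by such mixing.

\subsection*{Related Work}
Distributed dynamic regret was studied after \cite{srj} for mirror descent \cite{sj} and for gradient tracking \cite{zrzt,sharma}. Nearly optimal network dependence for static regret is established in \cite{wan}. For noisy scalar targets, the exponent in the rate $(C_T/T)^{1/3}$ of \cite{srj} is known to be optimal; see \cite{baby,khodadadian}. The recent tracking bound in \cite{khodadadian} is again quadratic in the inverse contraction rate.

The closest upper bounds are centralized and concern general smooth, strongly convex losses. Zhang et al.\ \cite{zhang} and Zhao and Zhang \cite{zhao} obtain a squared path-length bound free of $\kappa$ by using order $\kappa$ gradients per round. Chang and Shahrampour \cite{chang} use one gradient together with a suitable preconditioner. The closest lower bound is that of Madden et al.\ \cite{madden}. It concerns the distance to a minimizer of bounded speed, a criterion under which polynomial dependence on $\kappa$ is unavoidable. We know of no earlier logarithmic bound for the present problem, upper or lower, even for one agent.

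Several of our tools are borrowed. The resisting oracle for linear equations is due to Nemirovski \cite{nemirovski}. Splitting the edges of a path between two distant agents comes from \cite{arjevani,scaman}. Random rotations reduce adaptive algorithms to Krylov methods in \cite{chewi,dem,shamir}; we prove a version that preserves the number and order of the products. Our trace identity is a finite-dimensional matrix form of the formula for boundary kernels of model spaces \cite{ahern}. The nuclear norm of the triangular all-ones matrix plays a similar role in discrepancy theory \cite{mnt}. Finally, our feedback loops are inspired by Bode's loops of nearly constant phase \cite{bode} and by the gain-margin view of first-order methods \cite{ups,wu}.

\subsection*{Organization}
Section \ref{sec:form} describes the model, the admissible algorithms and our update. Section \ref{sec:main} states the upper bound, the matching lower bounds and the exact constant. Section \ref{sec:concl} concludes, and Section \ref{sec:proofs} contains the proofs.

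\section{Problem Formulation}\label{sec:form}

\subsection{Nomenclature}
\begin{center}
\begin{tabular}{|c||l|}
\hline
$[n]$ & The set $\{1,\ldots,n\}$\\ \hline
$\|x\|_A^2$ & The quadratic form $x^\top Ax$\\ \hline
$\|\cdot\|$ & Euclidean norm, or operator norm\\ \hline
$\|\cdot\|_F,\ \|\cdot\|_*$ & Frobenius norm and nuclear norm\\ \hline
$P_K$ & Orthogonal projection onto the subspace $K$\\ \hline
$\lesssim,\ \asymp$ & Inequality and equality up to universal constant factors\\ \hline
\end{tabular}
\end{center}
A sequence $(x_k)$ is identified with the power series $\sum_kx_kz^k$. Multiplication by $z$ is then a delay of one step.

\subsection{Observation Model and Regret Definition}
We use the model of \cite{srj}. The target is a deterministic sequence $\theta_1,\ldots,\theta_T\in\R^d$ with a known starting point $\theta_0=0$. Agent $i\in[n]$ has the observations
\begin{align*}
y_{i,t}=H_i\theta_t+w_{i,t}.
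\end{align*}
The noise vectors are centered, independent over agents and rounds, and have covariance at most $\sigma^2I$. We write
\begin{align*}
A_i=H_i^\top H_i,\qquad A=\sum_{i=1}^nA_i,\qquad b_{i,t}=H_i^\top y_{i,t},
\end{align*}
and call $b_{i,t}$ the \emph{signal} of agent $i$.

\begin{assumption}\label{ass}
The eigenvalues of $A$ lie in $[L/\kappa,L]$, where $L>0$ and $\kappa\in[1,\infty]$ are known.
\end{assumption}

The value $\kappa=\infty$ imposes no identifiability. Throughout,
\begin{align*}
\mu=\min\{T,\sqrt\kappa\},\qquad \Lambda=\ln\mu.
\end{align*}
The network loss $\sum_i\E\|y_{i,t}-H_i\theta\|^2$ exceeds its minimum by $\|\theta-\theta_t\|_A^2$. Hence the regret and the path-length of \cite{srj} are
\begin{align*}
\Reg_T=\frac1{nT}\sum_{t=1}^T\sum_{j=1}^n\E\|\te_{j,t}-\theta_t\|_A^2,\qquad
C_T=\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|^2.
\end{align*}

\subsection{Network Model and Estimation Update}
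The agents form a connected undirected graph of diameter $D$, with $1\le D\le T$.

\begin{definition}\label{def:alg}
In round $t$ of an \emph{algorithm with $q\ge1$ products}, each agent $i$ does the following, in order. It announces $\te_{i,t}$, receives $b_{i,t}$, obtains $A_ix$ for at most $q$ successively chosen vectors $x$, and sends messages to its neighbors. The messages arrive before round $t+1$. Every choice is an arbitrary measurable function of the information the agent holds. A randomized algorithm also has a shared seed, independent of the instance and the noise.
\end{definition}

The update of \cite{srj}, with a stochastic weight matrix $P$, is an example with $q=1$:
\begin{align}\label{eq:ci}
\te_{i,t+1}=\sum_j[P]_{ij}\te_{j,t}+\alpha\,(b_{i,t}-A_i\te_{i,t}).
\end{align}

\begin{definition}
Given $C>0$, consider all noiseless instances, of all dimensions, that satisfy Assumption \ref{ass} and $C_T\le C$. The least worst-case regret over these instances is denoted by $\mathcal R^{\rm det}$ for deterministic algorithms with $q$ products, and by $\mathcal R^{\rm ran}$ for randomized ones. The algorithm may depend on the graph and on $d,T,L,\kappa,C$.
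\end{definition}

Our update has an integer parameter $h$ with $D\le h\le T$, and works in \emph{epochs} of $4h$ rounds. Here $z$ denotes a delay of one epoch. Let $J=\lceil\log_2\mu\rceil$ and $\delta_j=2^{-j}$. Split $\{0,\ldots,J\}$ into at most $qh$ nonempty groups $\mathcal G_m$, each of size at most
\begin{align*}
\gamma=\Big\lceil\frac{J+1}{qh}\Big\rceil,
\end{align*}
and let $m(j)$ be the group of $j$. Define
\begin{align*}
R_j=\frac1{1-(1-\delta_j)z},\qquad
p_m=\frac1{2(1-z)}+\frac1{2|\mathcal G_m|}\sum_{j\in\mathcal G_m}R_j.
\end{align*}
Let $\bar b_{i,k}$ be the average signal of agent $i$ in epoch $k$, with $\bar b_{i,0}=0$. For each group, a root agent runs the feedback loop
\begin{align}\label{eq:loop}
x^m=\eta\,(p_m^2-1)\,g^m,\qquad g^m_k=\sum_{i=1}^n\big(\bar b_{i,k-1}-A_ix^m_k\big)\quad(k\ge1).
\end{align}
Since $p_m(0)=1$, the vector $x^m_k$ depends only on innovations from earlier epochs. The loops are combined by band-pass filters:
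\begin{align}\label{eq:out}
\hat x=\sum_{j=0}^JF_j\,x^{m(j)},\qquad F_j=E_j-E_{j+1},\qquad
E_j=3(\delta_jR_j)^2-2(\delta_jR_j)^3\ \ (j\le J),\qquad E_{J+1}=0.
\end{align}
Note that $\sum_jF_j=E_0=1$. Every agent announces $\hat x_k$ throughout epoch $k+1$, starting with $\hat x_0=0$. There are two versions, labeled by an exponent $\nu$:
\begin{itemize}
\item \emph{Deterministic} ($\nu=2$): $\eta=1/L$.
\item \emph{Randomized} ($\nu=1$): the root draws $1/\eta$ once, uniformly from $[L,2L]$.
\end{itemize}

To implement an epoch, fix a breadth-first tree and divide the vectors $x_k^m$ into $h$ batches of size at most $q$. An agent at depth $l$ multiplies and forwards batch $r$ in round $r+l\le2h$ of the epoch. If $l\ge1$, it sends the sums over its subtree for that batch to its parent in round $3h+r-l$. By the end of the epoch the root knows every $g_k^m$, and each agent can evaluate \eqref{eq:out}. Each agent uses at most $q$ products and broadcasts at most $q$ vectors per round.

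\section{Main Results}\label{sec:main}
We first bound the regret of the update, and then show that neither version can be improved in its class.

\subsection{Error Process}
Along an eigenvector of $A$ with eigenvalue $\lambda>0$, the tracking error is governed by the filters
\begin{align*}
S_m=\frac1{1+\eta\lambda(p_m^2-1)},\qquad S=\sum_{j=0}^JF_jS_{m(j)}.
\end{align*}
The target passes through $S$, and the noise through $1-S$.

\begin{lemma}\label{lem:filter}
Under Assumption \ref{ass}, $S$ is analytic in the open unit disc. Put $a=\lambda/L$ and $s=|1-z|$. On the circle $|z|=1-1/(2T)$,
\begin{align*}
\E|S|^2\lesssim\gamma^\nu\,\frac{s^2}{a},\qquad
\E|1-S|^2\lesssim\gamma^\nu\min\Big\{1,\frac a{s^2}\Big\}.
\end{align*}
\end{lemma}

The two exponents have a simple explanation. Each loop shares its damping among $\gamma$ scales, which leaves a resonance of height about $\gamma$ and relative width about $1/\gamma$. A fixed step size pays the square of the height. A random step size meets the resonance only with probability about $1/\gamma$.

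\subsection{A Path-Length Bound without Identifiability}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, possibly with $\kappa=\infty$, and let $D\le h\le T$. The update \eqref{eq:loop}--\eqref{eq:out} satisfies
\begin{align*}
\Reg_T\lesssim\Big(1+\frac{\Lambda}{qh}\Big)^{\nu}
\bigg(\frac{Lh^2C_T}{T}+\frac{\sigma^2\tr(A^{1/2})}{h\sqrt L}\bigg).
\end{align*}
\end{theorem}

Without noise we take $h=D$, which requires no knowledge of $C_T$. With noise, suppose that the value of $h$ balancing the last two terms lies in $[D+\Lambda/q,\,T]$. Rounding it up gives
\begin{align*}
\Reg_T\lesssim\big(\sigma^2\tr(A^{1/2})\big)^{2/3}(C_T/T)^{1/3}.
\end{align*}
This is the rate of \cite{srj}, with a constant that involves neither the graph nor the smallest eigenvalue. As in that paper, this tuning uses prior knowledge of the problem parameters.

\subsection{Matching Lower Bounds}
Consider finitely supported sequences $f=(f_0,f_1,\ldots)$ with entries in $\R^r$, under the usual inner product. Define the backward shift and the summation map by
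\begin{align*}
(Bf)_k=f_{k+1},\qquad \Sigma f=\sum_{k\ge0}f_k\in\R^r.
\end{align*}

\begin{lemma}\label{lem:trace}
If $K$ is a finite-dimensional space of such sequences and $BK\subseteq K$, then $\|\Sigma|_K\|_F^2=\dim K$.
\end{lemma}

In our hard instances, the relevant part of the residuals lies in such a space, and each product adds at most one dimension to it. Small regret forces $\Sigma|_K$ to be large at every time scale. The lemma charges all the scales to one budget.

\begin{theorem}\label{thm:minimax}
For every connected graph of diameter $1\le D\le T$, every integer $q\ge1$, every $\kappa\in[1,\infty]$ and all $L,C>0$,
\begin{align*}
\mathcal R^{\rm det}\asymp\Big(D+\frac\Lambda q\Big)^2\,\frac{LC}T,\qquad
\mathcal R^{\rm ran}\asymp D\Big(D+\frac\Lambda q\Big)\,\frac{LC}T.
\end{align*}
The lower bounds are attained in dimension polynomial in $T$ and $q$.
\end{theorem}

We record three consequences.
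\begin{itemize}
\item The regret $LCD^2/T$ is forced by communication delay alone. It is achievable, up to constants, exactly when $qD\gtrsim\Lambda$.
\item When $\Lambda\gg qD$, randomization gains a factor of order $\Lambda/(qD)$. Without identifiability, and for fixed $D$ and $q$, the two rates are $LC\ln^2(T)/T$ and $LC\ln(T)/T$.
\item A better analysis of \eqref{eq:ci} could not reach these rates. Let $k=\lfloor\min\{\kappa,T\}\rfloor\ge4$, $A=\operatorname{diag}(L,L/k)$ and $A_i=A/n$. Started at zero, \eqref{eq:ci} is gradient descent with error multipliers $1-\alpha\lambda/n$. If $\alpha L/n\notin(0,2)$, the error from a unit jump in the first coordinate never decays. Otherwise, moving the second coordinate at unit speed for $k$ rounds gives an error of at least $t(1-2/k)^k\ge t/16$ in each round $t\le k$. In both cases $\Reg_T\gtrsim kLC_T/T$.
\end{itemize}

\subsection{The Exact Constant for One Agent}
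For a single agent, \eqref{eq:ci} is online gradient descent. In its feedback model our deterministic lower bound is asymptotically exact.

\begin{theorem}\label{thm:sharp}
Suppose that one agent announces $\te_t$ and then observes only $A(\theta_t-\te_t)$. Over instances of all dimensions with Assumption \ref{ass} and $C_T\le C$, the minimax regret of deterministic algorithms is
\begin{align*}
(1+o(1))\,\frac{\Lambda^2}{4\pi^2}\cdot\frac{LC}{T}\qquad\text{as }\mu\to\infty.
\end{align*}
\end{theorem}

\section{Concluding Remarks}\label{sec:concl}
We determined, up to universal constants, the noiseless minimax regret of distributed tracking with a limited number of products per round. Weak identifiability costs a squared logarithm for deterministic algorithms and a single logarithm for randomized ones. In both cases a bank of linear filters is optimal among all admissible algorithms.

The lower bounds concern high-dimensional problems and access through products. They do not apply to agents that can assemble and invert $A$. The upper bounds use the fact that the matrices $H_i$ are fixed. We have not shown that the noise term in Theorem \ref{thm:upper} is optimal in every parameter. That question, the minimax regret in a fixed dimension, and the exact constant for randomized algorithms are left open.

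\section{Appendix : Proofs}\label{sec:proofs}

\pf{Proof of Lemma \ref{lem:filter}}
Let $\beta_j=\min\{s/\delta_j,\delta_j/s\}$, so that $\sum_j\beta_j\le4$. For $|z|<1$,
\begin{align}\label{eq:R}
\max\{\delta_j,s/2\}\le|1/R_j|\le\delta_j+s,\qquad \re(1/R_j)\ge\delta_j.
\end{align}
Hence $\re R_j\ge\delta_j/(\delta_j+s)^2\ge\beta_j/(4s)$. All terms of $p_m$ have positive real part and lie in one closed quadrant. Therefore
\begin{align}\label{eq:p}
\frac1{2s}\le|p_m|\le\frac2s,\qquad \re p_{m(j)}\ge\frac{\beta_j}{8\gamma s}.
\end{align}
By \eqref{eq:R}, $|\delta_jR_j|\le\min\{1,2\delta_j/s\}$ and $|1-\delta_jR_j|=(1-\delta_j)s|R_j|\le s/\delta_j$. Using $1-3x^2+2x^3=(1-x)^2(1+2x)$, we get
\begin{align*}
|F_j|\lesssim\beta_j^2\quad(j<J),\qquad |F_J|\lesssim\min\{1,\delta_J^2/s^2\},\qquad \sum_j|F_j|\lesssim1.
\end{align*}

Write $1/(\eta\lambda)=1+v^2$ with $v\ge0$, and let $p=p_m$. Then $S_m=(1+v^2)/(v^2+p^2)$, and
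\begin{align*}
|v^2+p^2|\ge|p|\re\Big(\frac{v^2}p+p\Big)=\frac{v^2+|p|^2}{|p|}\re p\ge\max\{2v,|p|\}\re p>0.
\end{align*}
This proves analyticity. For $\eta=1/L$ we have $1+v^2=1/a$, so
\begin{align}\label{eq:det}
a|S_m|^2\le\frac1{(\re p)^2}\Big(\frac14+\frac1{|p|^2}\Big).
\end{align}
This inequality uses only $\re p>0$. For random $\eta$, the variable $v^2$ is uniform on an interval of length $1/a$, and $1+v^2\le2/a$. With $\psi=\arg p$,
\begin{align*}
\E|S_m|^2\le\frac4a\int_0^\infty\frac{dx}{|x+p^2|^2}
=\frac4a\cdot\frac{\psi}{|p|^2\sin\psi\cos\psi}\le\frac{2\pi}{a|p|\re p}.
\end{align*}
In both versions, \eqref{eq:p} and $s\le2$ give $\E|S_{m(j)}|^2\lesssim\gamma^\nu s^2/(a\beta_j^2)$.

Suppose that $s\ge\delta_J/4$. Then $|F_j|\lesssim\beta_j^2$ for every $j\le J$, and Minkowski's inequality yields
\begin{align*}
(\E|S|^2)^{1/2}\lesssim s\sqrt{\gamma^\nu/a}\,\sum_j\beta_j\lesssim s\sqrt{\gamma^\nu/a}.
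\end{align*}
Suppose instead that $s<\delta_J/4$. Since $s\ge1/(2T)$, we have $2^J<T$. Thus $2^J\ge\sqrt\kappa$ and $s<\sqrt a/4$. By \eqref{eq:p}, $|p_m|^2\ge4/a\ge2(1+v^2)$, so $|S_m|\le16s^2/a\le4s/\sqrt a$. Together with $\sum_j|F_j|\lesssim1$, this completes the first bound.

For $s\le4\sqrt a$, the second bound follows from the first. For $s>4\sqrt a$ we have $|\eta\lambda(p_m^2-1)|\le8a/s^2\le1/2$, so $|1-S_m|\le16a/s^2$. It remains to use $1-S=\sum_jF_j(1-S_{m(j)})$. \done

\pf{Proof of Theorem \ref{thm:upper}}
Put $\tau=4h$. Extend the target by $0$ for $t\le0$ and by $\theta_T$ for $t>T$. Let $\vartheta_k$ be its average over epoch $k-1$. The Cauchy--Schwarz inequality gives
\begin{align*}
\sum_k\|\vartheta_k-\vartheta_{k-1}\|^2\le\tau C_T,\qquad
\sum_k\ \sum_{t\in\text{epoch }k+1}\|\vartheta_k-\theta_t\|^2\le9\tau^2C_T.
\end{align*}
Consequently,
\begin{align}\label{eq:split}
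T\,\Reg_T\le2\tau\sum_{1\le k\le T/\tau}\E\|\hat x_k-\vartheta_k\|_A^2+18L\tau^2C_T.
\end{align}
We have $g_k^m=A(\vartheta_k-x_k^m)+\xi_k$, where the $\xi_k$ are independent and centered, with covariance at most $\sigma^2A/\tau$. The kernel of $A$ causes no loss. In the coordinate of an eigenvalue $\lambda>0$, equations \eqref{eq:loop} and \eqref{eq:out} give
\begin{align*}
\hat x-\vartheta=-\frac{S}{1-z}\,(1-z)\vartheta+(1-S)\frac{\xi}{\lambda}.
\end{align*}
For any $f$ analytic in the disc and $0<\rho<1$, Parseval's identity implies
\begin{align}\label{eq:parseval}
\sum_{k\le T}|f_k|^2\le\frac{\rho^{-2T}}{2\pi}\int_{-\pi}^{\pi}|f(\rho e^{\mathrm i\omega})|^2\,d\omega.
\end{align}
Take $\rho=1-1/(2T)$, so that $\rho^{-2T}\le4$. By Lemma \ref{lem:filter}, the target term contributes $O\big(\gamma^\nu L\sum_k|\vartheta_k-\vartheta_{k-1}|^2\big)$ to the sum in \eqref{eq:split}. Over all eigenvectors this is $O(\gamma^\nu L\tau C_T)$.

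The cross term has mean zero. Since $s\gtrsim|\omega|$ on the circle, the noise contributes, for each $k$, at most a constant times
\begin{align*}
\frac{\sigma^2}{\tau}\,\gamma^\nu\int_{-\pi}^\pi\min\Big\{1,\frac a{\omega^2}\Big\}\,d\omega
\lesssim\frac{\sigma^2\gamma^\nu}{\tau}\sqrt{\lambda/L}.
\end{align*}
Sum over $k$ and over the eigenvalues, and use $\gamma\lesssim1+\Lambda/(qh)$. \done

\pf{Proof of Lemma \ref{lem:trace}}
The restriction of $B$ to $K$ is nilpotent. Hence $W=\sum_{l\ge0}B^l$ maps $K$ to itself and has trace $\dim K$ there. For $f\in K$,
\begin{align*}
\|\Sigma f\|^2=\sum_{k,l}\langle f_k,f_l\rangle=2\langle f,Wf\rangle-\|f\|^2.
\end{align*}
Summing over an orthonormal basis of $K$ gives $2\dim K-\dim K$. \done

\pf{Preliminaries for the lower bounds}
Rescaling the matrices and the target shows that each minimax regret is proportional to $LC$. We may therefore choose convenient values of $L$ and $C$. We count the loss only in the first $T_0\le T$ rounds, and keep the target fixed afterwards.

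\step{Two active agents}
Take two agents at distance $D$ and relabel them $0$ and $1$. All other agents have zero matrices. Let $\bar\theta_t$ be the average of the $n$ estimates. By convexity,
\begin{align*}
T\,\Reg_T\ge\sum_{t\le T_0}\E\|\bar\theta_t-\theta_t\|_A^2.
\end{align*}
For $k\ge0$, \emph{phase} $k$ consists of the signals and products of agent $k\bmod2$ in the rounds $t\in[T_0]$ with $(k-1)D<t\le(k+1)D$. List these events phase by phase, in their natural order within each phase. Insert $\bar\theta_t$ immediately after phase $\lceil t/D\rceil$.

A vector multiplied in phase $k$ depends on the other active agent only through rounds up to $kD$, and those belong to earlier phases. Likewise, all events of rounds before $t$ precede $\bar\theta_t$. Call the vectors to be multiplied and the averages $\bar\theta_t$ \emph{submitted vectors}. Each is thus a function of the seed and of answers that occur earlier in the list. There are at most $2qT_0$ products and at most $N=(2q+1)T_0$ submitted vectors.

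\step{Span runs}
A \emph{span run} goes through this list while maintaining a subspace $V$, initially $\{0\}$. A signal adds $A_i\theta_t$ to $V$. A product adds $A_ix$ for some $x\in V$. An estimate selects some $x_t\in V$. These choices are arbitrary and may depend on the whole instance.

\step{Regular spaces}
Let $\Pi_0$ and $\Pi_1$ keep the even and the odd positions of a sequence, respectively. A finite-dimensional space $K$ of finitely supported sequences is \emph{regular} if it is invariant under $B,\Pi_0,\Pi_1$ and contains all sequences supported on $\{0,1\}$. The adjoint $B^\top$ is the forward shift. We will use the following fact.
\begin{itemize}
\item[(F)] If $K$ is regular and $y\in\Pi_iK$, then $K+\R B^\top y$ is regular. It contains every sequence that agrees with $2y-By-B^\top y$ at all positions $k\ge1$.
\end{itemize}
Indeed, $B^\top y$ is supported on positions of one parity, $BB^\top y=y$, and both $y$ and $By$ lie in $K$.

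\begin{lemma}\label{lem:lift}
Suppose that every span run on a noiseless instance of dimension $d_0$ has $\sum_{t\le T_0}\|x_t-\theta_t\|_A^2\ge Q$. Then every randomized algorithm has $T\,\Reg_T\ge Q/2$ on some instance of dimension $2Nd_0^2$ with the same path-length and the same set of eigenvalues of $A$.
\end{lemma}

\pf{Proof of Lemma \ref{lem:lift}}
Let $M=2Nd_0$. Identify $\R^{d_0M}$ with the $d_0\times M$ matrices, on which $A_i$ acts by left multiplication. Fix a unit vector $u\in\R^M$, and let $O$ be a Haar-distributed orthogonal map of $\R^{d_0M}$. Use the matrices $OA_iO^\top$ and the target $O(\theta_tu^\top)$. It suffices to bound the loss averaged over $O$ for a fixed seed. By adding dummy products we may assume that exactly $N$ vectors are submitted.

We expose $O$ along the list of events. For a signal, we expose the image of $A_i\theta_tu^\top$. For a submitted vector $x$, we expose $O^\top x$. If $x$ is to be multiplied, we then expose the image of $A_iO^\top x$. Let $Z$ be the span of the vectors whose images are known so far, including the vectors $O^\top x$. Every exposure is chosen from the earlier record. By invariance of Haar measure and induction, the restriction of $O$ to $Z^\perp$ is, conditionally on that record, a uniform isometry onto $(OZ)^\perp$.

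To each submitted $x$ we attach a matrix $\Gamma$. Draw a fresh standard Gaussian matrix $\Gamma'$. If $x\in OZ$, let $\Gamma=\Gamma'$. Otherwise the direction $\xi$ of $P_{Z^\perp}O^\top x$ is conditionally uniform on the unit sphere of $Z^\perp$, and we let
\begin{align*}
\Gamma=P_Z\Gamma'+\|P_{Z^\perp}\Gamma'\|_F\,\xi.
\end{align*}
In both cases $\Gamma$ is standard Gaussian given the past, and almost surely $O^\top x\in Z+\R\Gamma$. The resulting matrices $\Gamma_1,\ldots,\Gamma_N$ are therefore independent. Their common kernel $\mathcal N\subset\R^M$ is a uniformly random subspace of dimension $M/2$. Put $c=P_{\mathcal N}u/\|P_{\mathcal N}u\|^2$. Then
\begin{align*}
u^\top c=1,\qquad \Gamma_lc=0\ \ (l\in[N]),\qquad \E\|c\|^{-2}=\E\|P_{\mathcal N}u\|^2=\tfrac12.
\end{align*}

Now follow the spaces $V=\{Xc:X\in Z\}$ along the list. Exposing $O^\top x$ does not change $V$, because $\Gamma_lc=0$. A signal adds $A_i\theta_t$. A product adds $A_i(O^\top x)c$, where $(O^\top x)c\in V$. For almost every outcome this is a span run, with estimates $x_t=(O^\top\bar\theta_t)c$. The total loss of the averaged estimates is
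\begin{align*}
\sum_{t\le T_0}\big\|A^{1/2}(O^\top\bar\theta_t-\theta_tu^\top)\big\|_F^2
\ge\|c\|^{-2}\sum_{t\le T_0}\|x_t-\theta_t\|_A^2\ge\|c\|^{-2}Q.
\end{align*}
Taking expectations finishes the proof. \done

\pf{Proof of Theorem \ref{thm:minimax}}
The upper bounds are Theorem \ref{thm:upper} with $\sigma=0$ and $h=D$. The lower bounds are proved in three parts.

\medskip\noindent\textbf{Part 1: delay.}
Let $l=\lceil D/2\rceil$. At least half of the agents are at distance at least $l$ from one of the agents $0$ and $1$. In dimension one, give that agent the matrix $A_i=L$ and give all others zero. Let $\theta_t=\pm\min\{t,l\}$ with a uniform sign, so that $C=l$. In rounds $t\le l$, the distant agents know nothing about the sign. Hence
\begin{align}\label{eq:delay}
T\mathcal R^{\rm det}\ge T\mathcal R^{\rm ran}\ge\frac L2\sum_{t\le l}t^2\ge\frac{LCD^2}{24}.
\end{align}

\medskip\noindent\textbf{Part 2: deterministic algorithms.}
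By \eqref{eq:delay} we may assume $\mu\ge8$. Let $T_0=\lfloor\mu/2\rfloor-2$, $L=4$ and $C=4qT_0$. We run the algorithm on a provisional instance whose path-length may be far too large. We then replace it by an admissible instance that gives the same answers.

\step{The provisional instance}
Let $\mathcal X$ be the space of sequences $(x_0,\ldots,x_{T_0+1})$ with entries in $\R^{T_0}$, regarded as zero at later positions. Define $G:\mathcal X\to\mathcal X$ by $(Gx)_k=x_k-x_{k-1}$, with $x_{-1}=0$. Then $G^\top=I-B$. Put $A_i=G^\top\Pi_iG$.

Let $\alpha_t\in\R^{T_0}$ have ones in its first $t$ coordinates and zeros elsewhere. Let $\theta_t=(\alpha_t,\ldots,\alpha_t)\in\mathcal X$. Then
\begin{align*}
G\theta_t=A_0\theta_t=(\alpha_t,0,\ldots,0),\qquad A_1\theta_t=0.
\end{align*}
Adjoin a summand $\R^N$ on which $A_0=I$, $A_1=0$ and $G=0$. Set $d=\dim\mathcal X+N$.

\step{The resisting oracle}
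Along the list of events we build an isometry $O$ from $V\oplus U$ into $\R^d$, where $V\subseteq\mathcal X$ and $U\subseteq\R^N$ start at $\{0\}$. If a submitted vector is outside the range of $O$, add an unused basis vector of $\R^N$ to $U$. Map it to the normalized component of the submitted vector orthogonal to that range. Every submitted vector then has the form $O(x+y)$ with $x\in V$ and $y\in U$.

Answer a product by $OA_i(x+y)$ and a signal by $OA_i\theta_t$. Before answering, add $A_ix$ or $A_i\theta_t$ to $V$ and extend $O$ isometrically. At the end, extend $O$ to an orthogonal map. The space $V$ follows a span run. We write $x_t\in V$ for the $\mathcal X$-component of $O^\top\bar\theta_t$.

\step{The invariant space}
During phase $k$, the space $V$ is supported on positions $0,\ldots,k$. Indeed, if $x$ has this support, the active projection removes position $k+1$ from $Gx$, and $G^\top$ does not move the support forward. Since $k\le T_0$, every $x\in V$ vanishes at the last position. Telescoping gives
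\begin{align}\label{eq:tele}
\Sigma Gx=0,\qquad x=-\sum_{l\ge1}B^lGx\qquad(x\in V).
\end{align}
We maintain a regular space $K\subseteq\mathcal X$ containing $GV$. Start with the sequences supported on $\{0,1\}$, which contain every $G\theta_t$ and $GA_i\theta_t$. For a product, put $y=\Pi_iGx\in\Pi_iK$. This sequence vanishes at the last position, so $B^\top y\in\mathcal X$. Moreover, $GA_ix=GG^\top y$ agrees with $2y-By-B^\top y$ at all positions $k\ge1$. So (F) applies. The final space satisfies
\begin{align*}
\dim K\le2T_0+2qT_0\le C,
\end{align*}
and it contains $V$ by \eqref{eq:tele}.

\step{The final instance}
On $\mathcal X\oplus\R^N$ define
\begin{align*}
A_0'=G^\top\Pi_0P_KG+I-P_K,\qquad A_1'=G^\top\Pi_1P_KG,\qquad \theta_t'=P_K\theta_t.
\end{align*}
Both matrices are positive semidefinite, because $P_K$ commutes with $\Pi_i$. They can thus be realized by observation matrices. Since $G^\top K\subseteq K$, we have $P_KG=P_KGP_K$.

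The sum $A'=A_0'+A_1'$ is the identity on $K^\perp$. On $K$, its eigenvalues are the squared singular values of $(I-B)|_K$. That map has norm at most $2$, and its inverse $\sum_{l=0}^{T_0+1}B^l$ has norm at most $T_0+2\le\sqrt\kappa/2$. Hence Assumption \ref{ass} holds.

For $x\in V$ and $y\in\R^N$, the inclusions $x,Gx,G\theta_t\in K$ give
\begin{align*}
A_i'(x+y)=A_i(x+y),\qquad A_i'\theta_t'=G^\top\Pi_iP_KG\theta_t=A_i\theta_t.
\end{align*}
The algorithm is deterministic, so it repeats the same run on the instance $(OA_i'O^\top,O\theta_t')$. The increments $\alpha_t-\alpha_{t-1}$ are the standard basis of $\R^{T_0}$, and $\theta_t=(\Sigma|_{\mathcal X})^\top\alpha_t$. By Lemma \ref{lem:trace}, the new path-length is
\begin{align*}
\sum_{t\le T_0}\|\theta_t'-\theta_{t-1}'\|^2=\|\Sigma|_K\|_F^2=\dim K\le C.
\end{align*}

\step{The loss}
Let $e_t=G(x_t-\theta_t)\in K$. The loss of $\bar\theta_t$ is at least $\|P_KG(x_t-\theta_t')\|^2=\|e_t\|^2$. By \eqref{eq:tele}, $\Sigma e_t=-\alpha_t$. Thus the triangular all-ones matrix $Y=[\alpha_1,\ldots,\alpha_{T_0}]$ equals $-\Sigma|_K\,[e_1,\ldots,e_{T_0}]$. The nuclear norm of a product is at most the product of the Frobenius norms. A second use of Lemma \ref{lem:trace} gives
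\begin{align*}
\|Y\|_*^2\le\dim K\sum_{t\le T_0}\|e_t\|^2.
\end{align*}
The singular values of $Y$ are $1/\big(2\sin\frac{(2k-1)\pi}{4T_0+2}\big)\ge T_0/(\pi k)$ for $k\in[T_0]$; see, e.g., \cite{mnt}. So $\|Y\|_*\ge(T_0/\pi)\ln T_0$, and
\begin{align}\label{eq:detlb}
T\,\Reg_T\ge\frac{T_0^2\ln^2T_0}{\pi^2\dim K}.
\end{align}
With $\dim K\le C=4qT_0$ and $L=4$, the right side is at least $LC\ln^2(T_0)/(64\pi^2q^2)$. Together with \eqref{eq:delay}, this proves the deterministic lower bound.

\medskip\noindent\textbf{Part 3: randomized algorithms.}
The instance can no longer depend on the run, so we superpose fixed motions at all scales. In this part, let $J$ be the largest integer with $4^{J+4}\le\kappa$ and $2^{J+1}D\le T$. Then
\begin{align}\label{eq:J}
J\ge\log_2\mu-\log_2D-5.
\end{align}
If $J<1$, then $\Lambda\lesssim D$ and \eqref{eq:delay} suffices. Otherwise let $T_0=2^{J+1}D$ and $L=4$.

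\step{The matrices}
Consider the time intervals
\begin{align*}
I=(awD,(a+1)wD]\subseteq(0,T_0],\qquad w\in\{4,8,\ldots,2^{J+1}\},\quad a\in\{0,1,\ldots\}.
\end{align*}
There are $r=2^J-1$ of them, and their lengths sum to $JT_0$. The instance has one orthogonal block for each interval. A block has coordinates $x_p$ for $|p|\le m=2^{J+3}-1$, with the convention that $x_p=0$ otherwise. On each block put
\begin{align*}
(Gx)_k=x_k-x_{k+1}\quad(-m-1\le k\le m),\qquad A_i=G^\top\Pi_iG.
\end{align*}
Then $A=G^\top G$ is the Dirichlet Laplacian of a path. Its eigenvalues are at most $4$ and at least $4\sin^2\frac{\pi}{4m+4}\ge4/(2m+2)^2\ge4/\kappa$. If $f$ vanishes at the two extreme positions, then
\begin{align}\label{eq:lap}
(GG^\top f)_k=2f_k-f_{k-1}-f_{k+1}.
\end{align}

\step{The target}
In block $I$ the target is $\alpha_I(t)\chi_I$. Here $\chi_I$ is the indicator of $\{-2w<p\le0\}$, and
\begin{align*}
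\alpha_I(t)=|I|^{-1/2}\max\Big\{0,\ \frac{|I|}4-\Big|t-awD-\frac{|I|}4\Big|\Big\}
\end{align*}
is a tent on the first half of $I$. The squared increments of $\alpha_I$ sum to $1/2$, and $\|\chi_I\|^2=2|I|/D$. So the path-length is $C=JT_0/D$. The sequence $G\chi_I$ equals $1$ at position $0$, equals $-1$ at position $-2w$, and vanishes elsewhere. In particular $A_1\theta_t=0$.

\step{What a span run can know}
Let $\mathcal E_l$ be the space of sequences $\phi$ on $\mathbb Z$ that are supported on $[-l,l]$ and satisfy $\phi_k=\phi_{-k}$ and $\sum_k\phi_k=0$. Block $I$ of $V$ is zero before phase $aw$. We claim that during phase $aw+l-1$, for $l\ge1$ and $x\in V$, block $I$ of $Gx$ has the form
\begin{align}\label{eq:cone}
(\phi_k-\phi_{k+2w})_k\qquad\text{with }\phi\in\mathcal E_l.
\end{align}
We always have $l\le2^{J+1}+1$, so $2w+l\le m$ and \eqref{eq:lap} applies to these sequences. Signals have the form \eqref{eq:cone} with $\phi$ a multiple of $(-1,2,-1)\in\mathcal E_1$. A product applies the active parity projection to $Gx$, followed by the second difference \eqref{eq:lap}. Both operations commute with translation by $2w$. Since $aw$ is even, the active parity is that of $l-1$. The projection therefore leaves $\phi$ symmetric and supported on $[-l+1,l-1]$, and the second difference returns it to $\mathcal E_l$. This proves the claim.

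Let $\Pi_+$ restrict all blocks to the positions $k\ge0$, giving a sequence with entries in $\R^r$. For such sequences define
\begin{align*}
\Psi_I(f)=2(\Sigma f)_I-(f_0)_I.
\end{align*}
For $t\in I$, the estimate $x_t$ satisfies \eqref{eq:cone} with $l\le w+1<2w$. The translated copy of $\phi$ then vanishes on $k\ge0$, so $\Psi_I(\Pi_+Gx_t)=\sum_{k\in\mathbb Z}\phi_k=0$. With $e_t=\Pi_+G(x_t-\theta_t)$, we obtain
\begin{align}\label{eq:blind}
\Psi_I(e_t)=-\alpha_I(t)\qquad(t\in I).
\end{align}

\step{Adding the scales}
As in Part 2, (F) and \eqref{eq:lap} produce a regular space $K$ that contains $\Pi_+GV$ and every $\Pi_+G\theta_t$. It has $2r\le\dim K\le2r+2qT_0\le3qT_0$. By Lemma \ref{lem:trace},
\begin{align*}
\sum_I\|\Psi_I|_K\|^2\le8\dim K+2r\le27qT_0.
\end{align*}
Let $\psi_I$ be the Haar function equal to $|I|^{-1/2}$ on the first half of $I$, to $-|I|^{-1/2}$ on the second half, and to zero elsewhere. These functions are orthonormal, and $\sum_t\psi_I(t)\alpha_I(t)=|I|/16$. By \eqref{eq:blind} and the inequalities of Cauchy--Schwarz and Bessel,
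\begin{align*}
\frac{JT_0}{16}=-\sum_I\Psi_I\Big(\sum_t\psi_I(t)e_t\Big)
\le\sqrt{27qT_0}\,\Big(\sum_{t\le T_0}\|e_t\|^2\Big)^{1/2}.
\end{align*}
Since $\|e_t\|\le\|x_t-\theta_t\|_A$, every span run has total loss at least
\begin{align*}
\frac{J^2T_0}{6912\,q}=\frac{CDJ}{6912\,q}.
\end{align*}
Lemma \ref{lem:lift} gives $T\mathcal R^{\rm ran}\gtrsim LCDJ/q$. Combining this with \eqref{eq:delay} and \eqref{eq:J} proves the randomized lower bound. \done

\pf{Proof of Theorem \ref{thm:sharp}}

\step{Lower bound}
Use the provisional instance and the resisting oracle of Part 2, now with the single matrix $A=A_0+A_1$ and with $C=T_0$. Put $e_t=G(x_t-\theta_t)$. The $\mathcal X$-component of the answer in round $t$ is $-G^\top e_t$, so $x_t\in G^\top K_{t-1}$, where $K_t=\operatorname{span}\{e_1,\ldots,e_t\}$.

By induction, $K_t$ is $B$-invariant and supported on positions below $t$. Indeed, the hypothesis for $t-1$ gives $x_t\in(I-B)K_{t-1}\subseteq K_{t-1}$. Then $e_t$ has the stated support, and $Be_t=(B-I)x_t\in K_{t-1}$.

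Take $K=K_{T_0}$, $A'=G^\top P_KG+I-P_K$ and $\theta_t'=P_K\theta_t$. Since $x_t\in K$ and $P_KG(x_t-\theta_t')=e_t$, the answers are unchanged. The bounds on the spectrum, path-length and loss in Part 2 hold as before, now with $\dim K\le T_0$. Therefore \eqref{eq:detlb} gives
\begin{align*}
T\,\Reg_T\ge\frac{T_0\ln^2T_0}{\pi^2}=\frac{LC\ln^2T_0}{4\pi^2},\qquad \ln T_0=\Lambda-O(1).
\end{align*}

\step{Upper bound}
Let $z$ be a delay of one round. Put $\zeta=(1-z)/(1+z)$, $\epsilon=\Lambda^{-1/8}$ and $b=\mu/\epsilon^3$, and take $\mu$ so large that $\epsilon<1/2$. With $g_t=A(\theta_t-\te_t)$, use
\begin{align*}
\te=\frac{p^2-1}{L}\,g,\qquad
p=\epsilon+\frac\epsilon\zeta+(1-2\epsilon)\frac{\ln(1+b\zeta)}{\zeta\ln(1+b)}.
\end{align*}
The function $p$ has real Taylor coefficients and equals $1$ at $z=0$, so $\te_t$ uses only past feedback. In the disc we have $\re\zeta>0$ and $\zeta^{-1}\ln(1+b\zeta)=\int_0^b(1+x\zeta)^{-1}dx$. Hence the three terms of $p$ have positive real part and lie in one closed quadrant. In particular, $\re p\ge\epsilon$ and $|p|\ge\epsilon/|\zeta|$.

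For an eigenvalue $\lambda=aL>0$, the error is $\theta-\te=S\theta$ with $S=1/(1-a+ap^2)$. Apply \eqref{eq:parseval} with $\rho=1-2\epsilon^2/T$, so that $\rho^{-2T}=1+o(1)$. It suffices to show that
\begin{align*}
X:=\frac{a|S|^2}{s^2}\le(1+o(1))\frac{\Lambda^2}{4\pi^2}
\end{align*}
uniformly on this circle and in $a$. On the circle, $s=|1-z|=2|\zeta|/|1+\zeta|$ and $|\zeta|\ge\epsilon^2/T$. There are three cases.

If $|\zeta|\ge\epsilon^2$, then $s\ge\epsilon^2$, and \eqref{eq:det} gives $X\le2\epsilon^{-8}=2\Lambda$.

If $|\zeta|<\epsilon^2/\mu$, then $\mu<T$, so $\mu=\sqrt\kappa$ and $a|p|^2\ge\epsilon^{-2}\ge2$. Hence $a|S|^2\le4/(a|p|^4)\le2/|p|^2$. Since $s\ge|\zeta|$, we get $X\le2/\epsilon^2$.

In the remaining case $|p|\ge1/\epsilon$, $s=(2+o(1))|\zeta|$ and $|b\zeta|\ge1/\epsilon$. With $\varphi=\arg\zeta$,
\begin{align*}
|\zeta|\re\frac{\ln(1+b\zeta)}{\zeta}=\cos\varphi\,\ln|b\zeta|+\varphi\sin\varphi+o(1)\ge\frac\pi2-o(1).
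\end{align*}
For the last step, either $\cos\varphi\ge2/\ln(1/\epsilon)$ and the first term is at least $2$, or $|\varphi|=\pi/2-o(1)$. Since $\ln(1+b)=(1+o(1))\Lambda$, we obtain $s\re p\ge(\pi-o(1))/\Lambda$. Inequality \eqref{eq:det} now gives the required bound on $X$. \done

\end{document}
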